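# A Note on the Attainable Accuracy of the H-T Assumption in Nonlocal Quasi-continuum-like Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anitescu, Negrut, Zapol, and El-Azab proved that the "optimize and interpolate" reduction is regular when the interpolation operator $T$ and the Hessian $H$ make the defect $\|H_{22}T+H_{21}\|$ small enough. We determine how small this defect can be for stable Bravais crystals with finite-range interactions and periodic boundary conditions.

Suppose that one atom in $\rho$ is representative and that $T$ reproduces constants. Let its stencil radius $R$ be large, but small compared with $\sqrt\rho$ and with the sample. Wherever the representative atoms are placed, the defect is then at least $(\pi-o(1))c^2\sqrt\rho/R^2$, where $c$ is the largest speed of sound. The constant $\pi$ is optimal. For uniform meshes in dimensions two and three, under a symmetry condition met by cubic crystals, we find the whole asymptotic relation between radius and defect. For such meshes and operators that reproduce affine functions, we also show that the largest tolerance guaranteeing regularity has order $\sqrt\rho/R^2$.

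## 1. Introduction

The force-based nonlocal quasi-continuum method [12] interpolates the positions of most atoms from a few representative ones. In the formulation of Anitescu, Negrut, Zapol, and El-Azab [1], only the equilibrium equations of the representative atoms are retained. Theorem 1 of [1] shows that this system is regular under hypotheses that include the *H-T assumption*, namely that
$$\delta(T)=\|H_{22}T+H_{21}\|$$
is sufficiently small. The indices 1 and 2 refer to representative and nonrepresentative atoms. The assumption is checked in [1] on a chain of atoms and is expected there to improve toward the continuum limit.

This note asks whether any local operator $T$ can satisfy the assumption in higher dimensions, and how far its tolerance can be relaxed. We work with stable, defect-free, periodic Bravais crystals with finite-range interactions, and with operators that reproduce constants.

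Theorem 1 gives a lower bound on $\delta(T)$, with the best constant, for every placement of the representative atoms. It implies that the tolerance of [1] needs a stencil radius at least of the order of the square root of the reduction ratio, or of the sample size if that is smaller. For a uniform mesh of size $h$, this square root is $h^{1/2}$ on a chain, which is no restriction. In three dimensions it is $h^{3/2}$, which excludes every stencil of boundedly many mesh layers.

Theorems 2 and 3 concern uniform meshes in dimensions two and three, and radii between a large multiple of the mesh size and a small fraction of the sample size. Theorem 2 gives the least possible defect, under a symmetry condition. Theorem 3 finds the best possible tolerance, up to a constant, for operators that reproduce affine functions. The H-T assumption is only a sufficient condition, so its failure does not by itself make the reduced equations singular.

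In algebraic multigrid, the operator $-H_{22}^{-1}H_{21}$ of zero defect is called ideal interpolation. Its localization is usually justified by the decay estimate of Demko, Moss, and Smith [10]; see [3]. Chen and Hou [5] bound the decay of related basis functions for nearly pointwise data and point out the importance of a tight rate. These results are upper bounds. Ye [15] proves a lower bound for a different problem, the Galerkin error of bases built from local knowledge of a rough coefficient. Luskin and Ortner [13] prove that certain cluster summation rules are inaccurate on chains. We know of no earlier sharp lower bound on $\delta(T)$ over all operators of a given radius.

Several of our tools are borrowed. The screening length in Theorem 2 is a lattice form of the one in Cioranescu and Murat [6]. Our construction is a prolongator smoothing [14] by a limiting form of the shifted Chebyshev polynomials used in optimal smoothers [11]. It is localized by finite propagation speed [4] and exponential weights [7]. The regularity proof in Theorem 3 is a perturbation argument in the manner of Cordes [8].

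Section 2 sets up the problem, Section 3 contains the theorems and their proofs, and Section 4 evaluates them on the simple cubic lattice.

**Notation.** Norms are Euclidean norms and the operator norms they induce. The letter $C\ge1$ denotes a sufficiently large constant that may change from line to line. It depends only on the data $\Lambda$, $s$, $r_c$, $\gamma$, and $\max\|K(\xi)\|$ introduced below. We write $a\asymp b$ for $b/C\le a\le Cb$. For complex $z$, put $\iota(z)=|\operatorname{Im}\sqrt z|$. The function $\iota(z)^2=(|z|-\operatorname{Re}z)/2$ is 1-Lipschitz, nonincreasing in $\operatorname{Re}z$, and nondecreasing in $|\operatorname{Im}z|$.

## 2. Formulation of the Reduced Problem

Let $\Lambda\subset\mathbb R^d$ be a Bravais lattice, with dual lattice $\Lambda^*=\{k:k\cdot\Lambda\subset2\pi\mathbb Z\}$. The sample is the torus $\Lambda/N\Lambda$, which has $n=N^d$ atoms with displacements $u(x)\in\mathbb R^s$. At the equilibrium $u=0$, the energy has the Hessian
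$$(Hu)(x)=\sum_{\xi\in\Lambda,\ |\xi|\le r_c}K(\xi)u(x+\xi),\qquad K(\xi)=K(-\xi)=K(\xi)^T,\qquad \sum_\xi K(\xi)=0 .$$
Pair potentials with a cutoff give Hessians of this form at homogeneous deformations. The symbol of $H$ is $D(k)=\sum_\xi K(\xi)\cos(k\cdot\xi)$.

**Stability Assumption:** For some $\gamma>0$ and all real $k$, we have $D(k)\succeq\gamma\operatorname{dist}(k,\Lambda^*)^2I$.

This assumption is in force throughout. The largest speed of sound $c$ is defined by
$$A(\nu)=\lim_{t\to0}t^{-2}D(t\nu),\qquad c^2=\max_{|\nu|=1}\lambda_{\max}(A(\nu)).$$

Let $\mathcal N$ be a set of $m$ representative atoms, or *nodes*, with $0<m<n$. Put $\rho=n/m$ and split $u=(u_1;u_2)$ accordingly. Translations are removed by the constraint $g_1(u_1)=\sum_{y\in\mathcal N}u(y)=0$, and there are no other constraints. The regularity, constraint form, and interpolation assumptions of [1] then hold, the last one exactly.

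For an operator $T$ with real $s\times s$ blocks $T(x,y)$, define
$$P=\begin{bmatrix}I\\T\end{bmatrix},\qquad HP=\begin{bmatrix}J\\E\end{bmatrix},\qquad L=H_{22}.$$
Then $L$ is positive definite, $E=LT+H_{21}$, and $\delta(T)=\|E\|$. The Jacobian at equilibrium of the reduced equations (RE) of [1] is $J$, bordered by $\nabla g_1$ and its transpose. It is singular exactly when
$$Jv\ \text{is constant on }\mathcal N\text{ for some }v\ne0\text{ with }\textstyle\sum_y v(y)=0. \tag{1}$$

An operator has *radius* $R$ if its blocks vanish between atoms more than $R$ apart. When $R\le N/C$, the offsets $y-x$ of its nonzero blocks lift uniquely to $\Lambda$, and we use these lifts. We call $T$ *consistent* if $\sum_yT(x,y)=I$ for all $x$. We call it *affine exact* if also $\sum_yT(x,y)(y-x)_i=0$ for all $x$ and $i$. Since $H$ annihilates affine functions, $E$ annihilates constants in the first case, and locally affine functions in the second.

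Let $\sigma_L$ be the least eigenvalue of $H$ on the null space of the constraint. The proof of [1, Theorem 1] requires
$$\delta(T)\le\frac{\sigma_L}{8\|T\|}. \tag{2}$$
A wave of lowest nonzero frequency satisfies the constraint for a suitable phase, so $\sigma_L\le C/N^2$. A consistent operator has $\|T\|\ge\sqrt{\rho-1}$. For $\rho\ge2$, condition (2) therefore implies
$$\delta(T)\le\frac{C}{N^2\sqrt\rho}. \tag{3}$$

## 3. Analysis of the H-T Assumption

The bounds involve the function
$$Z(\beta)=\cos\sqrt{\pi^2/4-\beta^2},\qquad\beta\ge0,$$
which equals $\cosh\sqrt{\beta^2-\pi^2/4}$ for $\beta\ge\pi/2$. By the product formula for the cosine, $Z(\beta)/\beta^2$ increases from the value $1/\pi$ at zero. Also, $Z(\beta)\asymp e^\beta$ for $\beta\ge1$. It follows that
$$\min(\beta,1)(e^\beta-1)\le CZ(\beta),\qquad Z((1+\varepsilon)\beta)\ge\bigl(1+b_\varepsilon(1+\beta^2)\bigr)Z(\beta), \tag{4}$$
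with some $b_\varepsilon>0$ for each $\varepsilon>0$.

### 3.1. Arbitrary Representative Atoms: the Inverse Square Bound

**Theorem 1.** *For every dimension $d$ and every set $\mathcal N$, the following hold.*

*(i) If $T$ is consistent and has radius $R$, where $1\le R\le N/C$, then*
$$\delta(T)\ge\frac{\pi c^2\sqrt\rho}{R^2}\left(1-\frac CR-\frac{CR}{\sqrt\rho}-\frac{CR}N\right).$$

*(ii) If $T_0$ is consistent and has radius $R_0$, then for each $R\ge C$ there is a consistent $T$ of radius $R+R_0$ with*
$$\delta(T)\le\frac{\pi c^2\|T_0\|}{R^2}\bigl(1+CR^{-1/4}\bigr)+\frac CR .$$

The proof uses three lemmas and two classical inequalities [2, Chapters 6 and 11]. These state that if an entire function $f$ of exponential type at most $\sigma$ is bounded by 1 on $\mathbb R$, then
$$|f(t)|\le e^{\sigma|\operatorname{Im}t|},\qquad |f'(t)|\le\sigma e^{\sigma|\operatorname{Im}t|}. \tag{5}$$
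They extend to vector-valued functions by duality.

Every real $k$ lies within $C/N$ of $N^{-1}\Lambda^*$. Applying (5) along lines thus shows that a finite sum $f(k)=\sum_{|\xi|\le\sigma}f_\xi e^{ik\cdot\xi}$ satisfies
$$(1-C\sigma/N)\sup_{k\in\mathbb R^d}\|f(k)\|\le\sup_{k\in N^{-1}\Lambda^*}\|f(k)\|. \tag{6}$$

The first lemma is an extremal inequality of Chebyshev type.

**Lemma 1.** *Let $f$ be entire of exponential type at most $\sigma$, with $f(0)=0$ and $|f|\le\eta$ on $\mathbb R$. Then*
$$\tfrac12|f(iy)+f(-iy)|\le\eta Z(\sigma y),\qquad y\ge0 .$$
*In particular, $|f''(0)|/2\le\eta\sigma^2/\pi$.*

*Proof.* Scale so that $\sigma=\eta=1$, and write the even part of $f(t)$ as $\Phi(t^2)$, with $\Phi$ entire. Put $w=\sqrt{z+\pi^2/4}$ and $V(z)=(\sin w)/w$. The zeros of $V$ are $z_j=\pi^2(j^2-\frac14)$ for $j\ge1$, and $V'(z_j)=(-1)^j/(2\pi^2j^2)$.

On the circles $|w|=\pi(j+\frac12)$ we have $|\sin w|\ge e^{|\operatorname{Im}w|}/C$, while (5) gives $|\Phi(z)|\le Ce^{|\operatorname{Im}w|}$. Hence $\Phi(z)/(zV(z))$ tends to zero on these circles. It is regular at $z=0$, so the residue theorem gives
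$$\Phi(-y^2)=y^2V(-y^2)\sum_{j\ge1}\frac{2\pi^2j^2}{z_j(z_j+y^2)}\,(-1)^j\Phi(z_j).$$
The weights are positive, $V(-y^2)>0$, and $|\Phi(z_j)|\le1$. The same formula holds with $\cos w$ in place of $\Phi$, and then every factor $(-1)^j\Phi(z_j)$ equals 1. Therefore $|\Phi(-y^2)|\le Z(y)$. Letting $y\to0$ gives the last claim. □

**Lemma 2.** *If $T$ has radius $R$, where $1\le R\le N/C$, then $\|J\|\le C(1+R\,\delta(T))$.*

*Proof.* Partition the torus into boxes with sides of order $R$. Let $v$ be supported on the nodes of one box, and put $u=Pv$. The support of $u$ has diameter at most $CR$. Stability and the Friedrichs inequality give $\|u\|\le CR\langle u,Hu\rangle^{1/2}$. Moreover, $\|Jv\|\le\|Hu\|\le C\langle u,Hu\rangle^{1/2}$. Thus
$$\langle u,Hu\rangle=\langle v,Jv\rangle+\langle Tv,Ev\rangle\le C(1+R\,\delta(T))\|v\|\,\langle u,Hu\rangle^{1/2},$$
and so $\|Jv\|\le C(1+R\,\delta(T))\|v\|$. The supports of the vectors $Jv$ arising from different boxes have bounded overlap, which gives the bound for general $v$. □

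For the upper bounds, define the entire function
$$F(z)=-\frac{\cos\sqrt{z+\pi^2/4}}{z}.$$
It satisfies
$$F(-\beta^2)=\frac{Z(\beta)}{\beta^2}\ge\frac1\pi,\qquad |F(z)|\le Ce^{\iota(z)},\qquad |zF(z)|\le1\ \text{ for }z\ge0. \tag{7}$$

**Lemma 3.** *Let $0<\theta\le1/C$, $\tau\ge1/\theta$, and $0\le\alpha\le\theta^3$. Put*
$$p(\lambda)=e^{-\tau\lambda}\,\frac{F(\tau^2(\lambda-\alpha))}{F(-\tau^2\alpha)}.$$
*For every $\mathcal N$ there is a real matrix $Q$ of radius $(c+C\theta^{1/2})\tau$ such that*
$$\|I-LQ-p(L)\|\le C\tau^{d+3}e^{-\tau\theta^{3/2}} .$$

*Proof.* Since $p(0)=1$, the function $\tilde p(\lambda)=(1-p(\lambda))/\lambda$ is entire. We obtain $Q$ by truncating $\tilde p(L)$. First extend $\mathcal N$ periodically and work on the infinite lattice.

Fix a unit direction $\nu$ and a unit vector $u\in\ell^2(\Lambda;\mathbb C^s)$. Define the trigonometric sum
$$\Psi(t)=\langle u,e^{-it\nu\cdot x}He^{it\nu\cdot x}u\rangle .$$
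The conjugated operator has symbol $D(k+t\nu)$. Because $D$ is even and stable, $\partial_\nu^2D(k)\preceq2c^2I+CD(k)$ for real $k$. Hence there is a constant $C_1$ such that, for real $t$,
$$\Psi\ge0,\qquad\Psi''\le2(c+C_1\Psi)^2 .$$

Put $a=\Psi(0)\le\|H\|$ and $b=c+C_1a$. Move from $t=0$ in the direction in which $\Psi$ decreases. As long as it decreases, $\Psi''\le2b^2$, so it falls by at least $\Psi'(0)^2/(4b^2)$. Since $\Psi\ge0$, we conclude that $|\Psi'(0)|\le2b\sqrt a$.

Taylor's formula now gives $\Psi(i\theta)=z'+O(\theta^3)$, where
$$\operatorname{Re}z'\ge a-b^2\theta^2,\qquad|\operatorname{Im}z'|\le2b\theta\sqrt a .$$
Thus $\iota(z')\le\iota\bigl((\sqrt a+ib\theta)^2\bigr)=b\theta$. For $z=\Psi(i\theta)$ and $\theta\le1/C_1$, it follows that
$$\iota(z-\alpha)-\operatorname{Re}z\le c\theta+(C_1\theta-1)a+C\theta^{3/2}\le c\theta+C\theta^{3/2}.$$
The final bound also holds whenever $|z|\le\theta^3$. Using (7), and the maximum principle on that disk, we get
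$$|\tilde p(z)|\le C\theta^{-3}e^{\tau(c\theta+C\theta^{3/2})} \tag{8}$$
on the numerical range of $e^{\theta\nu\cdot x}He^{-\theta\nu\cdot x}$. This set contains the numerical range of the compression $e^{\theta\nu\cdot x}Le^{-\theta\nu\cdot x}$.

By the Crouzeix–Palencia theorem [9], an entire function of a bounded Hilbert space operator has norm at most $1+\sqrt2$ times the supremum of its modulus on the numerical range. Apply this with (8), and choose $\nu$ parallel to $x-x'$. The result is
$$\|\tilde p(L)(x,x')\|\le C\theta^{-3}e^{\tau(c\theta+C\theta^{3/2})-\theta|x-x'|}.$$

Delete the blocks with $|x-x'|>(c+C_2\theta^{1/2})\tau$, where $C_2$ is a large constant. The deleted blocks have row and column sums at most $C\tau^{d+3}e^{-\tau\theta^{3/2}}$. Summing over periodic images produces $\tilde p(L)$ on the torus, together with a matrix $Q$ of the required radius. The Schur test bounds $\|\tilde p(L)-Q\|$ by the same quantity. Finally, $I-LQ-p(L)=L(\tilde p(L)-Q)$. □

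Given $T_0$, put $E_0=LT_0+H_{21}$ and define
$$T=T_0-QE_0,\qquad\text{so that}\qquad E=(I-LQ)E_0. \tag{9}$$
This construction preserves consistency and affine exactness, because $E_0$ annihilates the corresponding functions.

**Proof of Theorem 1.** (i) Define
$$a(k)=\frac1n\sum_{x,y}P(x,y)e^{ik\cdot(y-x)}.$$
Consistency gives $a(0)=I$. Translation invariance of $H$ gives
$$D(k)a(k)=\frac1n\sum_{x,y}(HP)(x,y)e^{ik\cdot(y-x)},$$
a sum whose frequencies have length at most $R+r_c$.

For $k\in N^{-1}\Lambda^*$, the right side pairs $HP$ with plane waves. These have norm $\sqrt m$ on the nodes and at most $\sqrt n$ elsewhere. Hence, by Lemma 2,
$$\|D(k)a(k)\|\le\frac{\delta(T)}{\sqrt\rho}+\frac{\|J\|}{\rho}\le\frac{\delta(T)}{\sqrt\rho}\Bigl(1+\frac{CR}{\sqrt\rho}\Bigr)+\frac C\rho .$$

Choose unit vectors $\nu$ and $\mathbf e$ with $A(\nu)\mathbf e=c^2\mathbf e$. Then $\mathbf e^TD(t\nu)a(t\nu)\mathbf e=c^2t^2+O(t^3)$. Lemma 1 and (6) yield
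$$\frac{\pi c^2}{(R+r_c)^2}\Bigl(1-\frac{CR}N\Bigr)\le\frac{\delta(T)}{\sqrt\rho}\Bigl(1+\frac{CR}{\sqrt\rho}\Bigr)+\frac C\rho .$$
This rearranges to (i) when $R\le\sqrt\rho$. For larger $R$ the claim is trivial.

(ii) Use (9) with $\alpha=0$, $\theta=\tau^{-1/2}$, and $\tau=(1-CR^{-1/4})R/c$. Then $T$ has radius $R+R_0$. By (7), we have $|\lambda p(\lambda)|\le\pi/\tau^2$ and $\sqrt\lambda\,|p(\lambda)|\le C/\tau$ for $\lambda\ge0$. Since $H\succeq0$, we also have $\|L^{-1/2}H_{21}\|^2\le\|H_{11}\|$. Therefore
$$\|p(L)E_0\|\le\|Lp(L)\|\,\|T_0\|+\|L^{1/2}p(L)\|\,\|L^{-1/2}H_{21}\|\le\frac{\pi\|T_0\|}{\tau^2}+\frac C\tau .$$
The truncation adds at most $C(1+\|T_0\|)\tau^{d+3}e^{-\tau^{1/4}}$, which the stated error terms absorb. □

A *uniform mesh* is a set $\mathcal N=h\Lambda/N\Lambda$, where the integer $h$ divides $N$. In this case $\rho=h^d$. Multilinear interpolation $T_0$ in lattice coordinates is affine exact and has radius $Ch$. Its weights are nonnegative, with row sums 1 and column sums at most $\rho$, so $\|T_0\|\le\sqrt\rho$.

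For every stable crystal with $d\ge3$, the two parts of Theorem 1 therefore agree on uniform meshes when $h\ll R\ll\min(\sqrt\rho,N)$. In particular, the constant $\pi c^2$ cannot be increased.

### 3.2. Uniform Meshes: the Transition to Exponential Decay

From now on the mesh is uniform and $d\in\{2,3\}$, unless stated otherwise. Let $q$ range over shortest representatives of the $\rho$ classes of $h^{-1}\Lambda^*/\Lambda^*$, and put
$$\Sigma(k)=\sum_{q\ne0}D(k+q)^{-1}.$$

**Symmetry Assumption:** $\Sigma(0)=\mu^{-1}I$ for a scalar $\mu$.

This is automatic when $s=1$. It also holds when $s=d$ and the crystal has square, planar hexagonal, or cubic symmetry, since $\Sigma(0)$ then commutes with an irreducible point group.

Define the *screening length* $\ell=c/\sqrt\mu$. Since $\mu^{-1}\asymp\sum_{q\ne0}|q|^{-2}$,
$$\ell\asymp h\sqrt{\log h}\quad(d=2),\qquad\ell\asymp h^{3/2}\quad(d=3).$$
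In both cases $\omega=h^2\mu$ tends to zero as $h\to\infty$. In this subsection, $o(1)$ refers to that limit and is uniform in the other parameters.

**Theorem 2.** *Let $d\in\{2,3\}$, let the mesh be uniform, and let the symmetry assumption hold. For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that the following hold whenever $h\ge C_\varepsilon$ and $R\le N/C_\varepsilon$.*

*(i) Every consistent $T$ of radius $R$ satisfies*
$$\delta(T)\ge\frac{c^2\sqrt\rho}{\ell^2\,Z((1+\varepsilon)R/\ell)} .$$

*(ii) If $R\ge C_\varepsilon h$, some affine exact $T$ of radius $R$ satisfies*
$$\delta(T)\le\frac{c^2\sqrt\rho}{\ell^2\,Z((1-\varepsilon)R/\ell)} .$$

No upper bound on $R/\ell$ is imposed, so the defect may be exponentially small. The proof therefore starts from an exact identity.

A *Bloch wave* is a function $u(x)=e^{ik\cdot x}w(x)$ on $\Lambda$, where $w$ is $h\Lambda$-periodic. Write $w=\sum_q\hat w_qe^{iq\cdot x}$, and let $|w|^2=\sum_q|\hat w_q|^2$ be its mean square. Let $\mathcal B$ be the Voronoi cell of $h^{-1}\Lambda^*$ at the origin. Every function on the torus is an orthogonal sum of Bloch waves with $k\in\mathcal B\cap N^{-1}\Lambda^*$, equivalent boundary points being counted once. This decomposition commutes with $H$ and with restriction to the nodes.

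Call $k$ *admissible* if $k\in\mathcal B$, or if $k$ is complex and $|k|\le1/(Ch)$.

**Lemma 4.** *For large $h$ and admissible $k$, we have $M(k):=\Sigma(k)^{-1}=\mu(I+o(1))$. The linear maps*
$$B_k\phi=M(k)\sum_{q\ne0}D(k+q)^{-1}\hat\phi_q$$
*satisfy $\|B_k\|\le C\omega$ and $\|B_k-B_{-k}\|\le C\omega h|k|$.*

*For a Bloch wave $u=e^{ik\cdot x}w$, put $v=w(0)$. Let $\phi$ equal $e^{-ik\cdot x}Hu$ off the nodes and zero on them. Then*
$$(D(k)+M(k))\hat w_0-M(k)v=\hat\phi_0-B_k\phi, \tag{10}$$
$$|w-\hat w_0|\le C\omega(|v|+|\hat w_0|)+Ch^2|\phi|. \tag{11}$$

*Proof.* For $k\in\mathcal B$ and $q\ne0$, the Voronoi property gives $\operatorname{dist}(k+q,\Lambda^*)\ge|q|/2$. For all admissible $k$, we have $\|D(k+q)-D(q)\|\le C|k||q|$. Stability, with a Neumann series in the complex case, gives
$$\|D(k+q)^{-1}\|\le C|q|^{-2},\qquad\|D(k+q)^{-1}-D(q)^{-1}\|\le C|k||q|^{-3}. \tag{12}$$
In dimensions two and three, the sums over $q\neq0$ satisfy
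$$h^{-1}\sum|q|^{-3}=o(\mu^{-1}),\qquad\sum|q|^{-4}\le Ch^4,\qquad\sum|q|^{-6}\le Ch^6 .$$
The first estimate proves the claim about $M$. The other two prove the claims about $B_k$, by the Cauchy–Schwarz inequality and the identity $M(-k)=M(k)$.

Put $j=(Hu)(0)/\rho$. Taking Fourier coefficients of $e^{-ik\cdot x}Hu$ gives
$$D(k+q)\hat w_q=j+\hat\phi_q. \tag{13}$$
Solve for $\hat w_q$ and sum over $q\ne0$. Since $v=\sum_q\hat w_q$, this gives $j=M(k)(v-\hat w_0)-B_k\phi$. Substitution in (13) with $q=0$ proves (10). The remaining equations give $|w-\hat w_0|\le Ch^2(|j|+|\phi|)$, which proves (11). □

**Proof of Theorem 2.** (i) Averaging $T$ over translations by $h\Lambda$ preserves its radius and consistency and does not increase $\delta(T)$. We may thus assume that $T$ commutes with these translations. Consistency forces $R\ge h/C$.

Choose $\nu$ with $\lambda_{\max}(A(\nu))=c^2$. For $0\le y\le2/\ell$, the vector $iy\nu$ is admissible. The matrix $D(iy\nu)+M(iy\nu)$ is real and symmetric, as is seen by pairing $q$ with $-q$. Its least eigenvalue is $\mu-c^2y^2+o(\mu)$. By continuity, there are $\kappa=(1+o(1))/\ell$ and a real unit vector $\mathbf e$ such that
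$$\mathbf e^T\bigl(D(k)+M(k)\bigr)=0\qquad\text{for }k=\pm i\kappa\nu. \tag{14}$$

Lift $P$ to $\Lambda$ and apply it to the nodal data $e^{ik\cdot y}\mathbf e$. The result is a Bloch wave with $v=\mathbf e$, and off the nodes
$$\phi(k)(x)=\sum_yE(x,y)e^{ik\cdot(y-x)}\mathbf e .$$
As a function of $k$, this sum has frequencies of length at most $R+r_c$, and it vanishes at $k=0$. For $k\in N^{-1}\Lambda^*$ we have $n|\phi(k)|^2\le m\,\delta(T)^2$. By (6), for all real $k$,
$$|\phi(k)|\le\eta:=\frac{\delta(T)}{\sqrt\rho\,(1-CR/N)} .$$

Define the scalar function
$$f(t)=\mathbf e^T\bigl(\hat\phi_0(t\nu)-B_{i\kappa\nu}\,\phi(t\nu)\bigr),$$
and put $\beta=\kappa(R+r_c)$. Then $f(0)=0$, and $|f|\le(1+C\omega)\eta$ on $\mathbb R$. By (10) and (14),
$$f(i\kappa)=-\mathbf e^TM(i\kappa\nu)\mathbf e=-\mu(1+o(1)).$$
The same identities at $k=-i\kappa\nu$ show that
$$|f(-i\kappa)-f(i\kappa)|\le\|B_{i\kappa\nu}-B_{-i\kappa\nu}\|\,|\phi(-i\kappa\nu)|\le C\omega h\kappa\,\eta\,(e^\beta-1).$$
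The last step integrates the derivative bound in (5).

Since $h\kappa\le C\min(\beta,1)$, inequality (4) bounds this difference by $C\omega\eta Z(\beta)$. Lemma 1 now gives
$$(1-o(1))\mu\le\eta Z(\beta).$$
Here $\beta=(1+o(1))R/\ell$ and $\mu=c^2/\ell^2$. For large $C_\varepsilon$, the second inequality in (4) absorbs the factors $1-o(1)$ and $1-CR/N$. This proves (i).

(ii) We first bound the spectrum of $L$ from below. Its eigenvectors, extended by zero, can be taken to be Bloch waves with $k\in\mathcal B$, $v=0$, and $\phi=\lambda w$. If $\lambda\le\mu$, then (11) gives $|w-\hat w_0|\le C\omega|w|$, and (10) gives
$$|(D(k)+M(k)-\lambda)\hat w_0|\le C\omega\mu|w| .$$
Hence $\lambda\ge(1-o(1))\mu$, and so
$$\alpha:=\min(\mu,\lambda_{\min}(L))=(1-o(1))\mu .$$

Let $T_0$ be multilinear interpolation, and write
$$E_0=(L-\alpha)T_0+LX,\qquad X=L^{-1}(\alpha T_0+H_{21}). \tag{15}$$
We claim that $\|X\|=o(\sqrt\rho)$.

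Take nodal data $V(y)=e^{ik\cdot y}v$, with $|v|=1$ and $k\in\mathcal B\cap N^{-1}\Lambda^*$. Consider the Bloch wave $u=(V;-XV)$. Off the nodes, $Hu=-\alpha T_0V$. Thus $|\phi|\le\mu$ and
$$\hat\phi_0=-\mu\bigl(v+o(1)+O(h|k|)\bigr).$$
Since $D(k)+M(k)\succeq(|k|^2+\mu)I/C$, identity (10) gives
$$|\hat w_0|\le o(1)+\frac{C\mu h|k|}{|k|^2+\mu}\le o(1)+C\sqrt\omega .$$
By (11), $|w|=o(1)$. Finally, $\|XV\|^2\le n|w|^2$ and $\|V\|^2=m$. Orthogonality of the Bloch decomposition proves the claim.

Now use (9) with this $\alpha$, with $\theta=h^{-1/2}$, and with $\tau=(1-\varepsilon/3)R/c$. For large $C_\varepsilon$, Lemma 3 applies, $\tau\ge h$, and $T$ is affine exact of radius $R$. Put $\beta=\tau\sqrt\alpha$. For $\lambda\ge\alpha$, the bounds (7) give
$$|(\lambda-\alpha)p(\lambda)|\le\frac{\alpha}{Z(\beta)},\qquad|\lambda p(\lambda)|\le\frac{\alpha(1+C\beta^2)}{Z(\beta)} .$$
It follows from (15) that
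$$\|p(L)E_0\|\le\frac{\alpha\sqrt\rho}{Z(\beta)}\bigl(1+o(1)(1+\beta^2)\bigr). \tag{16}$$

It remains to account for the truncation. We have $\|E_0\|\le C\sqrt\rho$ and, by (7), $\alpha/Z(\beta)\ge e^{-\beta}/(C\tau^2)$. The truncation error divided by $\alpha\sqrt\rho/Z(\beta)$ is therefore at most
$$C\tau^{d+5}e^{-\tau(h^{-3/4}-\sqrt\alpha)}\le C\tau^{d+5}e^{-\tau^{1/4}/2}=o(1).$$
Thus $\delta(T)$ obeys the bound (16) as well. Since $\alpha\le c^2/\ell^2$ and $\beta\ge(1-\varepsilon/2)R/\ell$, the second inequality in (4) completes the proof. □

**Note.** Dropping the symmetry assumption costs only a constant factor. Let $U=(\Sigma(0)/\|\Sigma(0)\|)^{1/2}$ act on each atom, so that $I/C\preceq U\preceq I$. The Hessian $UHU$ satisfies both assumptions with uniform constants. For this Hessian, the operator $U^{-1}TU$ has defect $\|UEU\|$. Both bounds of Theorem 2 hence hold up to a factor $C$ for every stable crystal, with $c$ and $\ell$ computed from $UHU$.

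### 3.3. The Best Tolerance for Regularity

The next result enlarges the tolerance (2) by a factor of order at least $\rho N^2/R^2$. It also shows that only a constant factor remains to be gained. The symmetry assumption is not needed.

**Theorem 3.** *Let $d\in\{2,3\}$ and let the mesh be uniform, with $h\ge C$ and $Ch\le R\le N/C$.*

*(i) If $T$ is affine exact of radius $R$ and $\delta(T)\le\sqrt\rho/(CR^2)$, then the Jacobian of (RE) is nonsingular.*

*(ii) There is an affine exact $T$ of radius $R$, with $\delta(T)\le C\sqrt\rho/R^2$, for which the Jacobian of (RE) is singular.*

*Proof.* (i) Suppose that $v$ satisfies (1). Let $\nabla^2v$ collect its undivided second differences on the mesh.

Decompose $Pv$ into Bloch waves, with nodal values $v_k$ and off-node forces $\phi_k$. For $k\ne0$ we have $j=0$ in (13), because $Jv$ is constant. By (12), which uses only stability,
$$|v_k|\le C(|k|^{-4}+h^4)^{1/2}|\phi_k|\le C|k|^{-2}|\phi_k| .$$
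The symbol of $\nabla^2$ is $O(h^2|k|^2)$. Parseval's identity therefore gives
$$\|\nabla^2v\|\le Ch^2\rho^{-1/2}\|Ev\| .$$

Partition the torus into boxes with sides of order $R$. On each box, $Ev$ depends only on the values of $v$ in an enlarged box with sides of order $R$. It is unchanged when an affine function is subtracted from those values. Two applications of the discrete Poincaré inequality, and the bounded overlap of the enlarged boxes, give
$$\|Ev\|\le C\delta(T)(R/h)^2\|\nabla^2v\| .$$
Under the hypothesis on $\delta(T)$, the last two inequalities force $\nabla^2v=0$. Since $v$ is periodic and has zero sum, $v=0$. This contradicts (1).

(ii) Put $r=R/13$. By Theorem 2(ii), the Note, and the bound $Z(\beta)\ge\beta^2/\pi$, there is an affine exact $T_1$ of radius $r$ with $\delta(T_1)\le C\sqrt\rho/r^2$. Let $E_1=LT_1+H_{21}$.

Fix a smooth function $\chi$ supported in the unit ball and equal to 1 on the ball of radius $1/2$. For a unit vector $\mathbf e$, put $\psi(x)=\chi(x/r)\mathbf e$. Then $|H\psi|\le C/r^2$ pointwise. The matrix $K(0)$ is the mean of $D$ and so is positive definite. Define
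$$u^0=\psi-\mathbf 1_{\mathcal N}\,K(0)^{-1}H\psi .$$
Distinct nodes do not interact when $h\ge C$, so $Hu^0$ vanishes on $\mathcal N$. Moreover,
$$\|Hu^0\|\le Cr^{d/2-2},\qquad\|u^0_1\|\ge\frac{r^{d/2}}{C\sqrt\rho}.$$

Choose $z\in h\Lambda$ with $3r\le|z|\le4r$, and set
$$u=u^0(\cdot+z)-2u^0+u^0(\cdot-z),\qquad v=u_1 .$$
The three translates have disjoint supports, so $\|Hu\|/\|v\|\le C\sqrt\rho/r^2$. As a second difference, $v$ has vanishing zeroth and first moments. Hence
$$T=T_1+\frac{(u_2-T_1v)\,v^T}{\|v\|^2}$$
is affine exact. It has radius $13r=R$, because $u$ is supported within $6r$ of the origin and $T_1v$ within $7r$.

By construction $Pv=u$, so $Jv=0$ and (1) holds. Finally,
$$E=E_1\Bigl(I-\frac{vv^T}{\|v\|^2}\Bigr)+\frac{(Hu)_2\,v^T}{\|v\|^2},$$
which gives $\delta(T)\le C\sqrt\rho/R^2$. □

Taking $R$ of order $N$ shows that, in this class, the best tolerance that makes no reference to the radius has order $\sqrt\rho/N^2$. The radii needed to meet this tolerance and the original one are as follows.

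**Corollary 1.** *(i) Let $d$ and $\mathcal N$ be arbitrary, with $\rho$ and $N$ sufficiently large. A consistent operator of radius $R$ can satisfy (2) only if $R\ge\min(\sqrt\rho,N)/C$.*

*(ii) In the setting of Theorem 2, let $h\to\infty$ with $\ell\log N=o(N)$. For consistent operators, (2) requires $R\ge(2-o(1))\,\ell\log N$.*

*(iii) In the setting of Theorem 2, let $h\to\infty$ and $N/\ell\to\infty$, and fix $b>0$. The least radius of a consistent operator with $\delta(T)\le b\sqrt\rho/N^2$ is $(2+o(1))\,\ell\log(N/\ell)$. The same holds for affine exact operators.*

*Proof.* An operator of a given radius also has every larger radius. At $R=\min(\sqrt\rho,N)/C$, Theorem 1(i) gives $\delta(T)\ge\sqrt\rho/(CN^2)$. This contradicts (3) for large $\rho$ and proves (i).

For (ii), we may assume $R\le N/C_\varepsilon$. Theorem 2(i) and (3) give
$$Z((1+\varepsilon)R/\ell)\ge\frac{\rho N^2}{C\ell^2}\ge\frac{N^2}{C\log h}.$$
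Now use $\log Z(\beta)=\beta+O(1)$ for $\beta\ge1$, and let $\varepsilon\to0$. Part (iii) follows in the same way from the two parts of Theorem 2. □

## 4. Examples

Both examples use $\Lambda=\mathbb Z^d$, $s=1$, and the nearest-neighbor Laplacian, for which $c=1$.

### 4.1. Multilinear Interpolation

For $d=1$, linear interpolation has zero defect. This agrees with the behavior observed for the Lennard-Jones chain in [1].

For $d=3$ and even $N/h$, take nodal values $\pm1$ in a checkerboard pattern. Their trilinear interpolant is $\zeta(x_1)\zeta(x_2)\zeta(x_3)$, where $\zeta$ is a zigzag with slopes $\pm2/h$. The second difference of $\zeta$ has modulus $4/h$ on $h\mathbb Z$ and vanishes elsewhere. Summing over the interiors of the three faces per cell gives
$$\delta(T_0)^2\ge3\cdot\frac{16}{h^2}\Bigl(\sum_{0<t<h}\zeta(t)^2\Bigr)^2=\frac{16}3-o(1).$$
The defect of trilinear interpolation therefore does not tend to zero as $h\to\infty$.

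### 4.2. Optimal Interpolation in Three Dimensions

For $d=3$, the quantity $\ell^2/h^3$ is a Riemann sum for the lattice Green's function at the origin, whose value is about $0.2527$. Hence $\ell\approx0.50\,h^{3/2}$. By Theorem 2, as $h\to\infty$ and $N/\ell\to\infty$ with $\beta=R/\ell$ fixed, the least defect satisfies
$$\frac{R^2}{\sqrt\rho}\,\min_T\delta(T)\longrightarrow\frac{\beta^2}{Z(\beta)} .$$

| $\beta$ | $0^+$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| $\beta^2/Z(\beta)$ | $\pi$ | 2.84 | 2.14 | 0.81 | 0.050 |

The nanoindentation computation quoted in [1] has a reduction ratio near $10^7$. A uniform mesh with that ratio has $h\approx215$, and in the present model $\ell\approx7.4h$. Although the crystal and the mesh in that computation are different, this indicates the scale at which exponential improvement begins.

## 5. Conclusion and Future Work

For stable periodic crystals with finite-range interactions, the H-T defect of a consistent operator obeys a sharp inverse square bound when its radius is large, but small compared with $\sqrt\rho$ and with the sample. On uniform meshes in dimensions two and three, the least defect decays exponentially only beyond the screening length. The tolerance of [1] thus cannot be met there by stencils of boundedly many mesh layers as $h$ and $N/h$ grow. For affine exact operators on these meshes, with $Ch\le R\le N/C$, the tolerance can be raised to order $\sqrt\rho/R^2$ and no further.

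The best constant in Theorem 3 remains open. Our bounds concern the radius of the stencil, and a corresponding sharp result for its number of nonzero entries would be of interest. So would extensions to free surfaces and to the long-range interactions of density functional models.
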